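# Any Diversity of Influence Suffices: Identifying Nonlinear Mixtures from Many Noisy Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent components of an unknown nonlinear mixture ought to be recoverable when they act differently on many observed features. Nguyen and Fu formalized this idea as *sufficiently diverse influence*. That condition fails almost surely for random dense Jacobians, and its guarantee concerns a global optimum on noiseless data. We prove a statistical form of the idea for $n$ samples of $m$ independent features, with $d$ possibly dependent latents and unknown noise of constant size.

First, a compact family of laws for the Jacobian's rows permits consistent recovery of nonlinear mixtures exactly when it identifies linear ones. Second, when influences have balanced signs, a pairwise diversity margin $\Delta$ suffices. Local varimax rotations followed by linear programs then recover the latents, up to a permutation and monotone maps, with error of order $(\sqrt{\log n/m}+n^{-1/(d+3)})/\Delta$. The hidden factor is polynomial in $d$ and a regularity constant. The dependence on $m$ and $\Delta$ is optimal up to the logarithm, and exponentially many samples in $d$ are necessary. For random ReLU networks and Gaussian processes with feature-specific input scales, recovery is possible if and only if no two latents have proportional scales.

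## 1 Introduction

Nonlinear mixture identification asks for the hidden coordinates behind high-dimensional observations. We study the model

$$x^t_i=f_i(s^t)+\varepsilon^t_i,\qquad t\in[n],\quad i\in[m]. \tag{1}$$

The latent vectors $s^t\in\mathbb R^d$, the mixing function $f=(f_1,\dots,f_m)$ and the noise law are all unknown. The goal is to recover each coordinate of $s^t$ up to a monotone transformation and a relabeling.

This is impossible in general, even for independent latents [2]. One remedy is an auxiliary variable [3]. Another is structure in the Jacobian of $f$, such as sparsity [4, 5] or orthogonality [6]. Nguyen and Fu [1] proposed that *diversity* of the gradients $\nabla f_1,\dots,\nabla f_m$ should be enough. They argued that randomly drawn gradients become diverse as $m$ grows, so that high dimension itself should help.

**Open Question.** Their theorem does not establish this claim, because random dense gradients never satisfy its hypothesis (Section 2). They also leave open efficient optimization, and sample complexity under noise and model mismatch. Do many diverse features identify a nonlinear mixture, and how much diversity is needed?

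**Contributions.**

1. We reduce noisy, finite-sample nonlinear identification to linear identification of the law of a random gradient (Theorem 3.2). This characterizes the hypotheses on that law under which recovery is possible (Corollary 3.3), including the random-gradient scenario of [1].
2. We introduce a pairwise diversity condition and an explicit estimator. It reaches error $\epsilon$ with $\mathrm{poly}(d)/(\Delta\epsilon)^2$ features, up to logarithms, and tolerates model mismatch (Theorem 3.4).
3. We prove that order $(\Delta\epsilon)^{-2}$ features and $\Delta^{-d/2}$ samples are necessary (Theorem 3.5).
4. For random network mixtures like those tested in [1], we show that any diversity at all suffices, and that some is necessary (Corollary 5.1).

**Notation.** Conventions are collected in Appendix A.1. Throughout, $d\ge2$.

## 2 Background

**Sufficiently Diverse Influence (SDI).** The condition of [1], adapted from polytopic matrix factorization [7], places the gradients at each $s$ in a weighted $\ell_1$ ball. Their convex hull must contain the ball's largest inscribed ellipsoid.

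That ellipsoid touches all $2^d$ facets, so every facet must contain a gradient. A vector without zero entries lies on at most one facet. A fully dense Jacobian therefore needs $2^d$ gradients exactly on the boundary. If the gradients are independent and have densities, then almost surely no $d+1$ of their vectors of absolute values lie on one affine hyperplane. Hence SDI fails almost surely, for every $m$.

**Mixtures with Many Features.** As in [8, 9], we regard the features as independent random functions. They need not be identically distributed, and deterministic functions are allowed. Write $F=f_I$ for a uniformly random index $I\in[m]$.

**Assumption 2.1 (Regularity).** *The following hold for constants $L\ge2$ and $\kappa\ge1$.*

- **(R1)** *The $s^t$ are i.i.d. on a compact convex set $\mathcal S$ of diameter at most $L$ that contains a ball of radius $1/L$. For $s\in\mathcal S$ and $r\le1$, $\mathbb P(|s^t-s|\le r)\ge(r/L)^d$.*
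- **(R2)** *The function $f$ is independent of the latents, Lipschitz near $\mathcal S$, and almost surely differentiable at each fixed point. Given the latents, the pairs $(f_i,(\varepsilon_i^t)_t)$ are independent over $i$. Given also $f_i$, the $\varepsilon_i^t$ are centered and independent over $t$.*
- **(R3)** *For $p\ge1$, $s\in\mathcal S$ and unit $v$, the variables $f_i(s)$, $\langle\nabla f_i(s),v\rangle$ and (given the latents) $\varepsilon_i^t$ have $L^p$ norm at most $Lp^\kappa$.*
- **(R4)** *For $j\ge1$ and unit $v_1,\dots,v_j$, the moment $\mathbb E\prod_{a=1}^j\langle\nabla F(\sigma_a),v_a\rangle$ is $(Lj^\kappa)^j$-Lipschitz in each $\sigma_a\in\mathcal S$.*
- **(R5)** *$\mathbb E(F(s)-F(s'))^2\ge|s-s'|^2/L^2$ on $\mathcal S$.*

The noise law may depend on the feature and on the signal, so Poisson counts and binary data are covered. Condition (R4) asks for smoothness only on average, which admits ReLU networks.

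**Influence Laws and Error.** Put $w_k(s)^2=\mathbb E(\partial_kF(s))^2$ and $W(s)=\mathrm{diag}(w_1(s),\dots,w_d(s))$. The *influence law* $\mu_s$ is the law of $z=W(s)^{-1}\nabla F(s)$. It is *standardized*, meaning that $\mathbb Ez_k^2=1$ for all $k$.

The error of an estimate $\hat s=(\hat s^t)_{t\in[n]}$ is

$$\mathrm{err}(\hat s)=\inf_{\pi,\rho}\ \max_{t,k}\ \big|\rho_k(\hat s^t_k)-s^t_{\pi(k)}\big|,$$

where $\pi$ is a permutation and each $\rho_k$ is strictly monotone.

## 3 Proposed Approach: Treating Features as Samples

The tangent space of the data at $f(s)$ reveals all $m$ gradients up to one common linear map. This is a linear unmixing problem in which the features play the role of samples. We solve it near every data point and integrate the answers.

### 3.1 Pairwise Diverse Influence

**Motivation.** Exact contacts do not survive sampling, but moments do. We therefore express diversity through moments of the influence law.

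**Definition 3.1 (Pairwise Diverse Influence, PDI).** *For $0<\Delta\le1$, let $\mathcal M_\Delta$ consist of the standardized laws with two properties.*

1. *(Balance.) Every monomial of degree two or four in which some coordinate has an odd exponent has mean zero.*
2. *(Diversity.) For all $j\ne k$, $\ \Delta_{jk}:=\mathbb E[z_j^4+z_k^4-6z_j^2z_k^2]\ge\Delta$.*

**Geometry of PDI.** If $(z_j,z_k)$ has polar coordinates $(r,\varphi)$, then $\Delta_{jk}=\mathbb E[r^4\cos4\varphi]$. Diversity says that the cloud of gradients leans toward the axes more than toward the diagonals, however slightly.

**Physical Meaning of PDI.** Balance holds when the signs of the influences are fair coins, independent of each other and of the magnitudes. Suppose, for example, that $z_k=\sqrt{b_k}\,g_k$. Here $g$ is standard Gaussian, and the independent vector $b$ records how relevant each latent is to a feature. The coordinates of $b$ may be arbitrarily dependent. Then

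$$\Delta_{jk}=3\,\mathbb E(b_j-b_k)^2. \tag{2}$$

So diversity holds as soon as no two latents have the same relevance across features.

**Discussion.**

*(i) Dense laws satisfy PDI.* The uniform law on a weighted $\ell_1$ ball has $\Delta_{jk}=6\frac{(d+1)(d+2)}{(d+3)(d+4)}>2$. For centered independent influences, $\Delta_{jk}$ is the sum of two excess kurtoses.

*(ii) Influences may vary with position.* Both $\mu_s$ and $W(s)$ may depend on all of $s$. For any smooth positive diagonal matrix function $D(s)$, Nash's embedding theorem gives a map $\Phi$ with $J_\Phi^\top J_\Phi=D$. For standard Gaussian $g$, the feature $\langle g,\Phi(s)\rangle$ then has gradient law $N(0,D(s))$.

### 3.2 Proposed Learning Procedure

The procedure uses two powers $K_1,K_2$ of $dL$, fixed in Lemma B.1, and the bandwidth

$$h=K_2\big(\sqrt{\log n/m}+n^{-1/(d+3)}\big).$$

Assign each feature to $I_1$ or $I_2$ by a fair coin. For $y_1,\dots,y_j\in\mathbb R^{I_2}$, put

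$$[y_1,\dots,y_j]=\frac2m\sum_{i\in I_2}y_{1,i}\cdots y_{j,i}.$$

Lengths and volumes in $\mathbb R^{I_2}$ refer to $[\cdot,\cdot]$. The *moments* of a matrix $Z$ with $d$ columns are the numbers $[Ze_{k_1},\dots,Ze_{k_j}]$. For laws or such matrices, $\mathrm{dist}_q$ is the largest difference between corresponding moments of orders $1,\dots,q$.

**Step 1 (Neighbors).** Compute

$$D(t,u)=\max_{l\ne t,u}\Big|\frac2m\sum_{i\in I_1}(x_i^t-x_i^u)\,x_i^l\Big|.$$

Set $N_t=\{u:D(t,u)\le2h\}$. Call $t,u$ adjacent, written $t\sim u$, if $D(t,u)\le K_1h$.

**Step 2 (Tangent bases).** Let $\bar x^t\in\mathbb R^{I_2}$ be the mean of the $x^u$ over $N_t$, and put $y^{tu}=(\bar x^u-\bar x^t)/h$ for $u\sim t$. For each $t$, pick $d$ of these increments, each farthest from the span of those already picked. Exchange one for another while doing so more than doubles their volume. The result forms the columns of $Y_t$.

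**Step 3 (Local frames).** Choose $Z_t=Y_tT_t$, with $T_t\in\mathbb R^{d\times d}$, by one of two rules.

- *Moment matching.* Given a family $\mathcal M$ and an order $q$, minimize $\mathrm{dist}_q(Z_t,\mathcal M)$ to within $h$.
- *Varimax.* Over $Z_t$ with orthonormal columns, maximize $\sum_k[Z_te_k,Z_te_k,Z_te_k,Z_te_k]$ to within $h^2$.

**Step 4 (Alignment).** Traverse a spanning tree of the graph from its root. At a child $u$ of $t$, round the entries of $Z_t^+Z_u$ to integers, obtaining $\Pi$. Replace $Z_u$ by $Z_u\Pi^\top$.

**Step 5 (Integration).** Put $\theta^{tu}=Z_t^+(\bar x^u-\bar x^t)$. For each $k$, solve the linear program

$$\min_{\phi\in\mathbb R^n,\ \lambda\in[1/K_1,K_1]^n}\ \max_{t\sim u}\ \big|\phi^u-\phi^t-\lambda^t\theta_k^{tu}\big| \tag{3}$$

and output $\hat s^t_k=\phi^t$. If any step is undefined, output zero.

The multipliers $\lambda^t$ act as an unknown integrating factor. They are needed because a local frame determines the direction of each latent axis but not its scale.

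**Identifiability Result.** Let $\mathcal M$ be a family of standardized laws, and let $A_\#\mu$ be the law of $Az$ for $z\sim\mu$. The stability of the *linear* problem is measured by

$$\omega_q(\eta)=\sup\Big\{\min_\Pi\|A-\Pi\|_F:\ \mu,\nu\in\mathcal M,\ A\in\mathbb R^{d\times d},\ \mathrm{dist}_q(A_\#\mu,\nu)\le\eta\Big\},$$

where $\Pi$ ranges over signed permutation matrices. For a mismatch level $\tau\ge0$, write

$$\eta=\sqrt{\log n/m}+n^{-1/(d+3)}+\tau.$$

**Theorem 3.2 (Reduction to Linear Identification).** *For $q\ge2$ there are exponents $c=c(\kappa)$ and $c'=c'(\kappa,q)$ with the following property. Suppose Assumption 2.1 holds, $\mathrm{dist}_q(\mu_s,\mathcal M)\le\tau$ for all $s\in\mathcal S$, and $m\ge(\log n)^{c'}$. Then, with probability at least $1-1/n$, the moment-matching estimator satisfies*

$$\mathrm{err}(\hat s)\le(dL)^c\Big(\eta+\omega_q\big((dL)^{c'}\eta\big)\Big).$$

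**Corollary 3.3 (Characterization).** *Let $\mathcal M$ be a weakly closed family of standardized laws with $\mathbb Ee^{|z|/b}\le2$ and $\mathbb Ezz^\top\succeq I/b$ for a common $b>0$. The following are equivalent.*

1. *If $\mu,\nu\in\mathcal M$ and $A_\#\mu=\nu$, then $A$ is a signed permutation.*
2. *For all $L,\kappa$, some estimator has $\mathrm{err}\to0$ in probability as $n=m\to\infty$, uniformly over the models satisfying Assumption 2.1 with all $\mu_s\in\mathcal M$.*

For example, suppose the gradients are supported on a weighted $\ell_1$ ball, with an unknown density that is at least a fixed fraction of the uniform one. This is the scenario envisaged in [1]. A linear bijection between two such balls maps vertices to vertices, so statement 1 holds. The latents are therefore recoverable, although SDI fails at every $m$. Statement 1 also holds for centered independent non-Gaussian influences, by Comon's theorem [10].

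**Finite-Sample Rates under PDI.**

**Theorem 3.4 (Identifiability under PDI).** *There is $c=c(\kappa)$ with the following property. Suppose Assumption 2.1 holds, $\mathrm{dist}_4(\mu_s,\mathcal M_\Delta)\le\tau$ for all $s\in\mathcal S$, and $m\ge(\log n)^c$. Then, with probability at least $1-1/n$, the varimax estimator satisfies*

$$\mathrm{err}(\hat s)\le\frac{(dL)^c}{\Delta}\Big(\sqrt{\frac{\log n}{m}}+n^{-1/(d+3)}+\tau\Big).$$

The estimator does not use $\Delta$, $\tau$ or the noise law. Outside Step 3, its cost is polynomial in $n,m,d$. Each varimax problem is an optimization over $d\times d$ orthogonal matrices, so for fixed $d$ a grid search makes the whole procedure polynomial-time.

If $f$ is deterministic and there is no noise, take $I_1=I_2=[m]$ with weights $1/m$. The concentration steps over features in the proofs become identities. Both theorems then hold for every $m$, with $\sqrt{\log n/m}$ deleted from $h$ and $\eta$.

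**Theorem 3.5 (Lower Bounds).** *There is an absolute constant $C$ with the following property. For every $d\ge2$ and $0<\Delta\le1$, each statement below holds in some noiseless model with i.i.d. features, $L=C\sqrt d$, $\kappa=1$ and all $\mu_s\in\mathcal M_\Delta$. Each holds for every estimator, even one that knows the laws of the latents and features.*

1. *If $n\ge C\sqrt m\log d$, then $\mathrm{err}\ge C^{-1}\min\{1,(\Delta\sqrt m)^{-1}\}$ with probability at least $1/4$.*
2. *If $C\log d\le n\le\Delta^{-d/2}$, then $\mathrm{err}\ge C^{-1}$ with probability at least $1/4$, whatever $m$ is.*

For $\tau=0$ and $n\ge m^{(d+3)/2}$, Theorem 3.4 matches the first bound up to $\sqrt{\log n}$ and a polynomial in $d$. That bound is proved with linear features. Up to these factors, unknown nonlinearity and noise cost no extra features.

## 4 Related Works

**Jacobian-Based Identifiability.** The results of [1, 4, 5, 11] are population statements that pass from a pointwise linear argument to a global one. We follow that outline, but our frames are estimated and need not be integrable, which is why Step 5 is needed. The finite-sample theorem of [1] imposes SDI at finitely many points, while still assuming noiseless data and an exact optimum. The finite-sample analyses [12, 13] use auxiliary variables. Buchholz and Schölkopf [14] treat nearly isometric mixtures. Ghosh et al. [15] show that random isotropic influences make the Jacobian nearly orthogonal, which leaves rotations unresolved.

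**Nonlinear Factor Models.** Whiteley, Gray and Rubin-Delanchy [8] recover the topology of the latent space from random features, and its metric for special kernels. Feng [9] estimates the signals $f_i(s^t)$ at optimal rates and notes that the latents themselves require further restrictions. Our feature splitting follows [9], and the distance $D$ is due to Zhang, Levina and Zhu [16]. The exchange rule in Step 2 comes from [17]. To our knowledge, componentwise recovery with dense influences and dependent latents is new in this model.

**Varimax and Source Separation.** Varimax is due to Kaiser [18]. Rohe and Zeng [19] show that it identifies independent leptokurtic factors in linear models. Linear separation of sources with dependent variances is studied in [20]. Lemma C.1 is an elementary calculation in this tradition. Levin [21] builds local frames from second and fourth moments of the velocities of a time series. Here the moments are taken across features, and no time structure is used.

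## 5 Random Network Mixtures

"Mixture C" of [1] uses an independent random network for each feature and rescales the inputs of some of them. Their method performs well on it, but SDI is not verified there. We settle identifiability for the following i.i.d. version:

$$f_i(s)=G_i(a_{i1}s_1,\dots,a_{id}s_d). \tag{4}$$

The scale vectors are i.i.d. copies of $a\in[0,1]^d$, with $\mathbb Ea_k^2>0$ for all $k$. The $G_i$ are i.i.d. and independent of the scales. They are either fully connected ReLU networks of any fixed widths and depth, with independent standard Gaussian weights and biases, or centered Gaussian processes with covariance $e^{-|y-y'|^2/2}$.

**Corollary 5.1 (Any Diversity Suffices).** *Consider (4), with latents and noise as in Assumption 2.1.*

1. *If no two coordinates of $a$ are almost surely proportional, then Theorem 3.4 applies with $\tau=0$ and some $L,\kappa$ and $\Delta>0$ independent of $n,m$.*
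2. *Otherwise, no estimator is consistent for all admissible latent distributions, even without noise.*

## 6 Conclusion

With many independent features, a hypothesis on the influence law identifies nonlinear mixtures exactly when it identifies linear ones. Under balanced signs, pairwise diversity is enough, and the number of features needed scales as $(\Delta\epsilon)^{-2}$.

**Limitations and Future Works.** The sample bounds do not match: for constant error they scale as $\Delta^{-d/2}$ and $\Delta^{-(d+3)}$. The power of $d$ is not optimized. The procedure needs $d$ and bounds on the regularity constants, and we have not tested it empirically. Spatially correlated features and nonconvex latent supports remain open.

## Appendix A. Preliminaries

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_k$ for the coordinate vectors, $Z^+$ for the pseudoinverse, and $\circ$ for the entrywise product. In Appendices A–C, both $a\lesssim b$ and $a=O(b)$ mean $|a|\le(dL)^cb$. The exponent depends only on $\kappa$, except that in statements about moments of order $j$ or $q$ it may depend on that order. *Small* means below a suitable inverse power of $dL$.

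### A.2 Elementary Facts

Shrinking $\mathcal S$ toward $s\in\mathcal S$ by the factor $r/L$ shows that, for $r\le L$,

$$\mathcal S\cap B(s,r)\ \text{contains a ball of radius } r/L^2. \tag{5}$$

By (R2) and Fubini's theorem, an increment of $f_i$ is almost surely the integral of its gradient along the segment. So $\|f_i(\sigma)-f_i(\sigma')\|_{L^p}\le Lp^\kappa|\sigma-\sigma'|$. If all $\sigma_a,\sigma_a'\in\mathcal S$ are within $r$ of $s$, then (R4) gives

$$\mathbb E\prod_{a=1}^j\big(F(\sigma_a)-F(\sigma_a')\big)=\mathbb E\prod_{a=1}^j\langle\nabla F(s),\sigma_a-\sigma_a'\rangle+O\Big(r\prod_{a=1}^j|\sigma_a-\sigma_a'|\Big). \tag{6}$$

Let $\Gamma(s)=\mathbb E\nabla F(s)\nabla F(s)^\top$. From (R5), (6) and continuity, $\Gamma(s)\succeq L^{-2}I$ on $\mathcal S$. Hence $1/L\le w_k\le2^\kappa L$, and $W$ is $O(1)$-Lipschitz.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent, with $\|\xi_i\|_{L^p}\le bp^\alpha$ for all $p\ge2$. If $n\ge3$, $\beta\ge4$ and $m\ge(\log n)^{4\alpha+2}$, then with probability at least $1-n^{-\beta}$,*

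$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C_{\alpha,\beta}\,b\sqrt{m\log n}.$$

*Proof.* Rosenthal's inequality, with the constants of [22], states that independent centered variables satisfy

$$\Big\|\sum\zeta_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum\mathbb E\zeta_i^2\Big)^{1/2}+Cp\Big(\sum\mathbb E|\zeta_i|^p\Big)^{1/p}.$$

For $p=\beta\log n$ this bounds the centered sum by $C_\alpha b(\sqrt{pm}+p^{1+\alpha}m^{1/4})$ in $L^p$. By the assumption on $m$, the first term dominates up to a constant. Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 3.2

We first show that Step 1 finds true neighbors, and that increments have the moments of directional derivatives. We then show that accurate local frames yield accurate components.

The error never exceeds $L$, so we may assume that $\eta$ and $h$ are small. Let $\bar s^t\in\mathcal S$ be the mean of the $s^u$ over $N_t$, and put $v^{tu}=(\bar s^u-\bar s^t)/h$.

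**Lemma B.1 (Neighbors).** *There are powers $K_0,K_1,K_2$ of $dL$ such that, with $\delta=4K_0h$, the following hold with probability at least $1-2n^{-2}$.*

1. *$|N_t|\ge h^{-3}$, and $|s^u-s^t|\lesssim h$ whenever $u\in N_t$ or $u\sim t$.*
2. *Every point of $\mathcal S$ is within $\delta$ of some $\bar s^t$, and $|\bar s^t-\bar s^{t'}|\le3\delta$ implies $t\sim t'$. In particular, the graph is connected.*
3. *For each $t$ there are $u_0,\dots,u_d$, adjacent to every $t'$ with $|\bar s^{t'}-\bar s^t|\le3\delta$, such that the matrix with columns $\bar s^{u_k}-\bar s^{u_0}$ has all singular values and diagonal entries at least $h$.*

*Proof.* For $s,s'\in\mathcal S$, put $\xi=s-s'$ and $\psi(\sigma)=\mathbb E[(F(s)-F(s'))F(\sigma)]$. By Cauchy–Schwarz, $\sup|\psi|$ and the Lipschitz constant of $\psi$ are $O(|\xi|)$.

We claim that $\sup|\psi|\gtrsim|\xi|$. Fix a small inverse power $r$ of $dL$. If $|\xi|\ge r$, then (R5) gives $\psi(s)-\psi(s')\ge r|\xi|/L^2$. If $0<|\xi|<r$, use (5) to choose $\sigma,\sigma'\in\mathcal S\cap B(s,r)$ with $\sigma-\sigma'=rL^{-2}\xi/|\xi|$. Then (6) gives

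$$\psi(\sigma)-\psi(\sigma')\ge rL^{-2}|\xi|\big(L^{-2}-O(r)\big).$$

This proves the claim. Fix $K_0$ with $2|\xi|/K_0\le\sup|\psi|\le K_0|\xi|$.

Take $K_2\ge16(d+3)K_0L$ and $r'=h/(2K_0)$. A maximal $r'$-separated subset of $\mathcal S$ has at most $(3L/r')^d\le n$ points. The expected number of samples within $r'$ of each of them is at least

$$n(r'/L)^d\ge8(d+3)\,n^{3/(d+3)}\ge\max\{2h^{-3},24\log n\}.$$

By Chernoff's bound, with probability at least $1-n^{-2}$, every ball of radius $h/K_0$ centered in $\mathcal S$ contains at least $h^{-3}$ samples.

Given the latents, the sum in the definition of $D(t,u)$ has mean $\psi(s^l)$, where $(s,s')=(s^t,s^u)$. For $K_2$ large enough, Lemma A.1 puts all these sums within $h$ of their means with probability at least $1-n^{-2}$. Also, the maximum of $|\psi(s^l)|$ over $l\ne t,u$ is within $O(h|\xi|)$ of $\sup|\psi|$. Therefore

$$|s^t-s^u|/K_0-h\ \le\ D(t,u)\ \le\ K_0|s^t-s^u|+h.$$

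It follows that $|N_t|\ge h^{-3}$ and $|\bar s^t-s^t|\le3K_0h$. So the $\bar s^t$ are $\delta$-dense in $\mathcal S$. Put $r_*=4\sqrt d\,L^2\delta$, and choose $K_1\ge2^\kappa L$ so that $|\bar s^t-\bar s^u|\le2r_*$ implies $t\sim u$. Parts 1 and 2 follow.

By (5), $\mathcal S\cap B(\bar s^t,r_*)$ contains a ball of radius $4\sqrt d\,\delta$, with some center $\sigma$. Choose $\bar s^{u_0}$ within $\delta$ of $\sigma$, and $\bar s^{u_k}$ within $\delta$ of $\sigma+4\sqrt d\,\delta e_k$. The matrix in part 3 is then within $2\sqrt d\,\delta$ of $4\sqrt d\,\delta I$ in operator norm. Adjacency holds because $r_*+4\delta\le2r_*$. ∎

**Lemma B.2 (Moments of Increments).** *Fix $j\ge1$, and let $m$ exceed a suitable power of $\log n$. On the event of Lemma B.1, outside a further event of probability $n^{-2-j}$,*

$$[y^{t_1u_1},\dots,y^{t_ju_j}]=\mathbb E\prod_{a=1}^j\langle\nabla F(s^t),v^{t_au_a}\rangle+O(h)$$

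*whenever $t\sim t_a\sim u_a$ for all $a$. The expectation is over an independent copy of $F$.*

*Proof.* Condition on the latents, the partition, and the data in $I_1$. The neighborhoods are now fixed, while the features in $I_2$ keep their laws and remain independent.

We have $y_i^{t_au_a}=\sum_lc_{al}x_i^l$ and $v^{t_au_a}=\sum_lc_{al}s^l$, with coefficients satisfying

$$\sum_lc_{al}=0,\qquad\sum_l|c_{al}|\le2/h,\qquad\sum_lc_{al}^2\le2h.$$

Only samples within $O(h)$ of $s^t$ have nonzero coefficients. Split the increment into signal and noise:

$$y_i^{t_au_a}=\sum_lc_{al}\big(f_i(s^l)-f_i(s^t)\big)+\sum_lc_{al}\varepsilon_i^l.$$

The signal has $L^p$ norm $O(p^\kappa)$. The noise has $L^p$ norm $O(\sqrt h\,p^{\kappa+1/2})$, by symmetrization and Khintchine's inequality given $f_i$, followed by Minkowski's inequality. Hölder's inequality and Lemma A.1 therefore put all of the at most $n^{2j}$ brackets within $O(h)$ of their conditional means.

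Expand such a mean. Terms with exactly one noise factor vanish, and terms with two or more are $O(h)$. The remaining term is

$$\sum_{l_1,\dots,l_j}\Big(\prod_ac_{al_a}\Big)\frac2m\sum_{i\in I_2}\gamma_i,\qquad\gamma_i=\mathbb E\prod_a\big(f_i(s^{l_a})-f_i(s^t)\big).$$

Each $\gamma_i$ depends only on the latents and the tuple $(t,l_1,\dots,l_j)$, and it is $O(\prod_a|s^{l_a}-s^t|)$. Apply Hoeffding's inequality to the random partition, for all $n^{j+1}$ tuples at once. For the tuples that occur above, this replaces $\frac2m\sum_{i\in I_2}\gamma_i$ by $\frac1m\sum_{i\le m}\gamma_i$ with error $O(h^{j+1})$.

By (6), the latter average is $\mathbb E\prod_a\langle\nabla F(s^t),s^{l_a}-s^t\rangle+O(h^{j+1})$. The products of coefficients have total absolute value at most $(2/h)^j$, so summing proves the lemma. ∎

From now on we work on these events, for all orders needed. Their total failure probability is below $1/n$.

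Let $V_t$ have as columns the vectors $v^{tu}$ corresponding to the columns of $Y_t$. Put $H_t=W(s^t)V_t$, and let $\Sigma_t$ be the Gram matrix of $Y_t$. By Lemma B.2 and multilinearity,

$$\mathrm{dist}_q\big(Y_tT,\ ((H_tT)^\top)_\#\mu_{s^t}\big)\lesssim h\qquad\text{whenever }\|T\|\lesssim1. \tag{7}$$

**Lemma B.3 (Tangent Bases).** *The matrices $\Sigma_t^{-1}$, $H_t$ and $H_t^{-1}$ have norm $O(1)$.*

*Proof.* Take $u_0,\dots,u_d$ from Lemma B.1. By Lemma B.2, the Gram matrix of the differences $y^{tu_k}-y^{tu_0}$ is at least $I/(2L^2)$.

Let $E$ be any subspace of dimension less than $d$. Some combination of these differences with a unit coefficient vector is orthogonal to $E$. Its length is $\gtrsim1$, so some $y^{tu}$ lies at distance $\gtrsim1$ from $E$.

When the exchanges stop, each column of $Y_t$ is therefore at distance $\gtrsim1$ from the span of the others. The diagonal entries of $\Sigma_t^{-1}$ are the inverse squares of these distances, so $\|\Sigma_t^{-1}\|\lesssim1$. The other two bounds follow from $\|V_t\|\lesssim1$ and $\Sigma_t=V_t^\top\Gamma(s^t)V_t+O(h)$. ∎

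The same argument keeps every volume in Step 2 between $(dL)^{-cd}$ and $(dL)^{cd}$. So there are at most $2cd\log_2(dL)$ exchanges.

**Lemma B.4 (From Frames to Components).** *Let $\epsilon\ge h$ be small. Suppose each $H_tT_t$ is within $\epsilon$ of a signed permutation $\Pi_t$. Then Steps 4 and 5 give $\mathrm{err}(\hat s)\lesssim\epsilon$, with a constant independent of $q$.*

*Proof.* Only second moments are used.

*Alignment.* Let $y$ be a combination, with coefficients of total size $O(1)$, of increments based at $t$ or at a neighbor of $t$. Let $v$ be the same combination of the corresponding latent increments. Lemmas B.2 and B.3 give $Y_t^+y=V_t^{-1}v+O(h)$. Hence

$$Z_t^+y=(H_tT_t)^{-1}W(s^t)v+O(h)=\Pi_t^\top W(s^t)v+O(\epsilon).$$

Apply this to the columns of $Z_u$ for $u\sim t$. Since $W$ is Lipschitz, $Z_t^+Z_u=\Pi_t^\top\Pi_u+O(\epsilon)$. The rounding in Step 4 is therefore exact, and afterwards all $\Pi_t$ agree. Relabel and reflect the latent axes so that they equal $I$. Then

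$$\theta_k^{tu}=w_k(s^t)(\bar s_k^u-\bar s_k^t)+O(h\epsilon).$$

*Local affine approximations.* Fix $k$. The choice $\phi^t=\bar s_k^t$, $\lambda^t=1/w_k(s^t)$ is feasible in (3) and has value $O(h\epsilon)$. For an optimal pair $(\phi,\lambda)$, define

$$\ell_t(s)=\phi^t+\lambda^tw_k(s^t)(s_k-\bar s_k^t).$$

The slopes lie in $[1/\Lambda,\Lambda]$ for some $\Lambda\lesssim1$. By optimality, $\phi^u=\ell_t(\bar s^u)+O(h\epsilon)$ whenever $u\sim t$.

Suppose $|\bar s^t-\bar s^{t'}|\le3\delta$. The difference $\ell_t-\ell_{t'}$ is an affine function of $s_k$. It is $O(h\epsilon)$ at the common neighbors $\bar s^{u_0}$ and $\bar s^{u_k}$ from Lemma B.1. These points lie within $O(h)$ of $\bar s^t$, and their $k$th coordinates differ by at least $h$. Therefore

$$|\ell_t-\ell_{t'}|\lesssim h\epsilon\quad\text{on }B(\bar s^t,3\delta). \tag{8}$$

*Chaining.* Given any $t,u$, cut the segment from $\bar s^t$ to $\bar s^u$ into $J\lesssim1/h$ equal pieces of length at most $\delta$, with endpoints $\sigma_0,\dots,\sigma_J$. Choose $t_j$ with $|\bar s^{t_j}-\sigma_j|\le\delta$, taking $t_0=t$ and $t_J=u$. Then

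$$\phi^u-\phi^t=\sum_{j<J}\big(\ell_{t_j}(\sigma_{j+1})-\ell_{t_j}(\sigma_j)\big)+\sum_{j<J}(\ell_{t_{j+1}}-\ell_{t_j})(\sigma_{j+1}).$$

The first sum equals $\alpha(\bar s_k^u-\bar s_k^t)$, where $\alpha\in[1/\Lambda,\Lambda]$ is an average of slopes. The second is $O(\epsilon)$ by (8). With $\chi(x)=\max\{\Lambda x,x/\Lambda\}$, this yields

$$s_k^u\le s_k^t+\chi(\phi^u-\phi^t)+O(\epsilon)\qquad\text{for all }t,u.$$

Define $\rho_k(x)=\min_t\{s_k^t+\chi(x-\phi^t)\}$. This function is increasing and bi-Lipschitz. The last display gives $\rho_k(\phi^u)\ge s_k^u-O(\epsilon)$, and the choice $t=u$ gives $\rho_k(\phi^u)\le s_k^u$. ∎

**Proof of Theorem 3.2.** Fix $t$, and choose $\mu\in\mathcal M$ within $\tau+h$ of $\mu_{s^t}$. By (7), the candidate $T=H_t^{-1}$ has objective value $O(\eta)$. So the selected $Z_t$ is within $O(\eta)$ of some $\nu\in\mathcal M$.

Since $\nu$ is standardized, the columns of $Z_t$ have length $O(1)$. Lemma B.3 then gives $\|T_t\|\lesssim1$. Applying (7) again, with $A=(H_tT_t)^\top$,

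$$\mathrm{dist}_q(A_\#\mu,\nu)\le(dL)^{c'}\eta.$$

Thus $H_tT_t$ is within $\epsilon=h+\omega_q((dL)^{c'}\eta)$ of a signed permutation. If $\epsilon$ is small, Lemma B.4 applies. Otherwise the claimed bound exceeds $L$, for $c$ large enough. ∎

## Appendix C. Proof of Theorem 3.4

**Lemma C.1.** *Let $z\sim\mu\in\mathcal M_\Delta$. For orthogonal $Q$, put $P(Q)=\sum_l\mathbb E\langle z,Qe_l\rangle^4$. Then*

$$P(I)-P(Q)=\sum_{j<k}\Delta_{jk}\sum_lQ_{jl}^2Q_{kl}^2\ \ge\ \frac{\Delta}{16d}\min_\Pi\|Q-\Pi\|_F^2.$$

*Proof.* Put $M_{jk}=\mathbb Ez_j^2z_k^2$ and $R_{jk}=\sum_lQ_{jl}^2Q_{kl}^2$. Balance gives

$$P(Q)=\sum_kM_{kk}R_{kk}+6\sum_{j<k}M_{jk}R_{jk}.$$

The rows of $R$ sum to one. Substituting $1-R_{kk}=\sum_{j\ne k}R_{jk}$ gives the identity.

Let $b_l$ be a signed coordinate vector nearest to $Qe_l$, and put $U=\sum_l|Qe_l-b_l|^2$. Then

$$\sum_{j<k}R_{jk}=\frac12\sum_l\Big(1-\sum_jQ_{jl}^4\Big)\ge\frac12\sum_l\Big(1-\max_j|Q_{jl}|\Big)=\frac U4.$$

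If the $b_l$ lie on distinct axes, then $U=\min_\Pi\|Q-\Pi\|_F^2$. Otherwise two columns $l,l'$ share an axis $j$. Since $|Q_{jl}|+|Q_{jl'}|\le\sqrt2$, we get $U\ge4-2\sqrt2>1$, while $\|Q-\Pi\|_F^2\le4d$ always. The inequality holds in both cases. ∎

**Proof of Theorem 3.4.** We may assume that $\eta/\Delta$ is small. Fix $t$, and choose $\mu\in\mathcal M_\Delta$ within $\tau+h$ of $\mu_{s^t}$.

By (7) and balance, $Y_tH_t^{-1}$ has Gram matrix $\Sigma'=I+O(\eta)$. Put $T_0=H_t^{-1}(\Sigma')^{-1/2}$, so that $H_tT_0=I+O(\eta)$. The frames allowed in Step 3 are exactly $Y_tT_0Q$ with $Q$ orthogonal.

By (7), the varimax objective differs from $P(Q)$ by a quartic polynomial in $Q$ with coefficients $O(\eta)$. This difference is $O(\eta)$-Lipschitz on the orthogonal matrices.

Let $Q$ be the selected matrix, let $\Pi$ be a nearest signed permutation, and put $x=\|Q-\Pi\|_F$. Since $P(\Pi)=P(I)$, near-optimality and Lemma C.1 give

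$$\frac{\Delta x^2}{16d}\le P(\Pi)-P(Q)\le O(\eta x)+h^2.$$

As $h\lesssim\eta$ and $\Delta\le1$, it follows that $x\lesssim\eta/\Delta$. Hence $H_tT_t=\Pi+O(\eta/\Delta)$, and Lemma B.4 finishes the proof. ∎

## Appendix D. Proof of Theorem 3.5

Let $R_\vartheta$ be the rotation by $\vartheta\in(0,\pi/4]$ in the first two coordinates. For $r_0\ge1$, let $\mathcal C=r_0(\mathbb D\times[-1,1]^{d-2})$, where $\mathbb D$ is the unit disk. In this appendix $c$ and $C$ are absolute constants.

**Lemma D.1.**

1. *Let $M$ be invertible with a row containing two nonzero entries, and let the latents be uniform on a ball. There is $\epsilon>0$ such that, with probability tending to one as $n\to\infty$, no output has error below $\epsilon$ for both $(s^t)$ and $(Ms^t)$.*
2. *For $M=R_\vartheta$ and latents uniform on $\mathcal C$, the same conclusion holds with $\epsilon=\vartheta/16$ and probability at least $0.9$, once $n\ge C\vartheta^{-1}\log d$.*

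*Proof.* Let $b$ be such a row. An output that is good for both lists has a coordinate $\phi$ that matches both $\langle b,s\rangle$ and some $s_k$ to within $\epsilon$, through monotone maps.

If $s_k^t-s_k^u\ge2\epsilon$, the order of $\phi^t$ and $\phi^u$ is determined. So for one of the two signs, no pair of samples satisfies

$$s_k^t-s_k^u\ge2\epsilon\qquad\text{and}\qquad\pm\langle b,s^t-s^u\rangle\ge2\epsilon. \tag{9}$$

The vectors $b$ and $e_k$ are linearly independent. For sufficiently small $\epsilon$, each of the $2d$ events (9) thus has positive probability. This proves part 1.

For part 2, first let $k\le2$. The planar part of $s^t-s^u$ is rotation invariant, and has length at least $1/2$ with probability at least $3/4$. The directions that make both left sides of (9) positive form an arc of length at least $\vartheta$. On its middle third, both inner products are at least $\sin(\vartheta/3)\ge\vartheta/4$. So (9) has probability at least $c\vartheta$.

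For $k\ge3$, the two inequalities in (9) are independent and each has probability at least $c$. Using $\lfloor n/2\rfloor$ disjoint pairs and a union bound completes the proof. ∎

**Proof of Theorem 3.5.** Take the latents uniform on $\mathcal C$, and write $X$ for the data. Suppose that

$$\text{the laws of }((s^t),X)\text{ and }((R_\vartheta s^t),X)\text{ are within }1/3\text{ in total variation.} \tag{10}$$

If an estimator has error below $\vartheta/16$ with probability $\alpha$, it also achieves this for the rotated latents with probability at least $\alpha-1/3$. Lemma D.1 gives $2\alpha-1/3\le1.1$, so $\alpha<3/4$. It remains to arrange (10).

*Part 1.* Take $r_0=1$ and $f_i(s)=\langle z_i,s\rangle$. The $z_i$ are i.i.d. with the law $\mu$ of $(\sqrt{b_k}\,g_k)_k$, as in (2). Let $(b_1,b_2)$ be $(1+\gamma,1-\gamma)$ or $(1-\gamma,1+\gamma)$ with equal probability, where $12\gamma^2=\Delta$. Let the other $b_k$ be independent and uniform on $\{1/4,7/4\}$. The model is regular, and $\mu\in\mathcal M_\Delta$ by (2).

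In polar coordinates, the density of the first two coordinates of $z_i$ is proportional to

$$\exp\Big(-\frac{r^2}{2(1-\gamma^2)}\Big)\cosh\Big(\frac{\gamma r^2\cos2\varphi}{2(1-\gamma^2)}\Big).$$

Since $|\tanh x|\le|x|$, its logarithmic derivative in $\varphi$ is at most $\gamma^2r^4$ in absolute value. The Fisher information for rotations is thus at most $C\Delta^2$. The Hellinger distance between $\mu$ and $(R_\vartheta)_\#\mu$ is at most $C\Delta\vartheta$, so their $m$-fold products are within $C\Delta\vartheta\sqrt m$ in total variation.

Now $\langle z,s\rangle=\langle R_\vartheta z,R_\vartheta s\rangle$, and the latent law is invariant under $R_\vartheta$. Hence (10) holds for $\vartheta=\min\{\pi/4,c/(\Delta\sqrt m)\}$.

*Part 2.* We hide the diversity below the spacing of the samples. Fix a smooth function $\psi$ supported in $[-r_1/2,r_1/2]$, with $r_1\ge1$ and $\int\psi^2=\int(\psi')^2=1$. Let $\Psi$ be white noise convolved with $\prod_k\psi(y_k)$.

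The Gaussian field $\Psi$ is smooth, with standard Gaussian values and gradients. Its second directional derivatives have variance at most $C$. Its values are independent at points whose mutual sup-distances are at least $r_1$.

Take $r_0=2r_1$ and i.i.d. features distributed as

$$F(s)=\langle g,s\rangle+\beta\Delta\,\Psi(a\circ s/\Delta).$$

Here $g$ is standard Gaussian, $\beta$ is Bernoulli with mean $\Delta$, and $a$ is uniform on $\{1,2\}^d$. These and $\Psi$ are independent. Given $(a,\beta)$, the gradient has law $N(0,\mathrm{diag}(1+\beta a_k^2))$. By (2),

$$\Delta_{jk}=\frac{27\Delta/2}{(1+5\Delta/2)^2}\ge\Delta.$$

Condition (R4) holds by Hölder's inequality, because the second derivatives have size $1/\Delta$ on an event of probability $\Delta$ and vanish otherwise. The linear term gives (R5), and the other conditions are immediate.

Suppose all pairs of samples are at sup-distance at least $r_1\Delta$. Then the values of $\Psi$ at the rescaled samples are i.i.d., so the law of $X$ depends on the latents only through their inner products.

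A given pair violates this separation with probability at most $(2r_1\Delta)^d/\mathrm{vol}(\mathcal C)\le\Delta^d/\pi$. If $n\le\Delta^{-d/2}$, the sample and its rotation are both separated with probability at least $1-1/\pi$. Hence (10) holds with $\vartheta=\pi/4$. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 3.3.** Assume statement 1. We claim that $\omega_q(1/q)\to0$. If not, there are $\mu_q,\nu_q\in\mathcal M$ and matrices $A_q$, bounded away from the signed permutations, with $\mathrm{dist}_q((A_q)_\#\mu_q,\nu_q)\le1/q$ along a subsequence.

The lower bound on second moments keeps the $A_q$ bounded. By the exponential moment bound, a further subsequence converges to some $(A,\mu,\nu)$, together with all moments. The laws $A_\#\mu$ and $\nu$ have equal moments and exponential tails, so they coincide. This contradicts statement 1.

The outer constant in Theorem 3.2 does not depend on $q$. Letting $q$ grow slowly with $n$ therefore gives statement 2.

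Conversely, suppose $A_\#\mu=\nu$ and $A$ is not a signed permutation. Then $A$ is invertible. Because both laws are standardized, $A$ is not a scaled permutation either, so $A^{-\top}$ has a row with two nonzero entries.

Take latents uniform on a ball and noiseless features $\langle z_i,s\rangle$ with i.i.d. $z_i\sim\mu$. The same data arise from the latents $A^{-\top}s^t$ and the gradients $Az_i\sim\nu$. Both models are regular for a common $L$, and Lemma D.1 rules out statement 2. ∎

**Proof of Corollary 5.1.** We verify the hypotheses for a network $G$ with weight matrices $W_1,\dots,W_{J+1}$ and $N$ hidden units.

*Gradient law.* This argument is due to Hanin and Nica [23]. Multiply the incoming weights, bias and outgoing weights of each hidden unit by an independent fair sign. The law of the network is unchanged. The signs cancel in its derivative at $y$, which is

$$W_{J+1}\Lambda_JW_J\cdots\Lambda_1W_1,$$

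where the diagonal matrices $\Lambda_l$ record the active units of the modified network.

Given the original parameters and the signs in earlier layers, each unit's own sign makes it active with probability $1/2$. So the activations are independent fair coins, independent of the weights. Hence $\nabla G(y)$ has the law of $\zeta g$, where $g$ is standard Gaussian and $\zeta$ is an independent scalar. The law of $\zeta$ does not depend on $y$, and $\mathbb E\zeta^2>0$.

*Regularity.* Let $B=\prod_l(1+\|W_l\|)$. The network and all its preactivations are $B$-Lipschitz. The $L^p$ norms of $B$ and of $G(0)$ grow polynomially in $p$, which gives (R3).

Given the weights, each preactivation has a density bounded by one, because of its bias. So $G$ is almost surely differentiable at each fixed point. Moreover, the activation patterns at $y$ and $y'$ differ with conditional probability at most $2NB|y-y'|$. The moment in (R4) is therefore $4N\,\mathbb EB^{j+1}$-Lipschitz in each argument. This is at most $(Lj^\kappa)^j$ for suitable $L,\kappa$.

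For (R5), consider the event that all $\|W_l\|\le1$ and the biases of layer $l$ lie in $[\beta_l,\beta_l+1]$. Choose the $\beta_l$ so large, layer by layer, that every unit is active on a ball containing all inputs. On this event $G$ is affine on that ball. The event has positive probability and is invariant under rotations of the input. Thus $\mathbb E(G(y)-G(y'))^2\ge c|y-y'|^2$ there, for some $c>0$. Since $\mathbb Ea_k^2>0$, (R5) follows.

For the Gaussian process, the gradient law holds with $\zeta=1$. Regularity follows from Gaussian moment bounds on its first two derivatives and from $\mathbb E(G(y)-G(y'))^2=2(1-e^{-|y-y'|^2/2})$.

*Sufficiency.* In both cases $\nabla F(s)$ has the law of $\zeta\,a\circ g$, with independent factors. So the influence law is balanced, and (2) gives

$$\Delta_{jk}=\frac{3\,\mathbb E\zeta^4}{(\mathbb E\zeta^2)^2}\ \mathbb E\Big(\frac{a_j^2}{\mathbb Ea_j^2}-\frac{a_k^2}{\mathbb Ea_k^2}\Big)^2.$$

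This is positive unless $a_j$ and $a_k$ are almost surely proportional, which proves part 1.

*Necessity.* Suppose $a_j=\alpha a_k$ almost surely, with $\alpha>0$. Let $E$ be the diagonal matrix that multiplies coordinate $j$ by $\alpha$. Let $R$ be the rotation by $\pi/4$ in the $(j,k)$ plane, and put $M=E^{-1}RE$. Then $\mathrm{diag}(a)M=R\,\mathrm{diag}(a)$.

The law of $G$ is rotation invariant, so the latents $(s^t)$ and $(Ms^t)$ produce the same law of the data. Take the $s^t$ uniform on a ball. By Lemma D.1, no estimator is consistent for both latent distributions. ∎
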